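# Identifying a Distribution From Its Principal Flows

Claude

*Autonomous unpublished manuscript*

A principal flow is guided by the leading eigenvector of a local covariance matrix. We ask how much of the underlying distribution survives in these directions once the local means, variances and density have been discarded. We work with compactly supported distributions on $\mathbb R^d$, $d\ge2$, and Gaussian weights. In this class we prove that the field of first principal directions at a single finite scale determines the distribution, provided that its support is not a union of concentric spheres. The same holds for the unordered principal axes on any open set, however small. When an unbounded set of scales is used, the only ambiguity is between spherically symmetric distributions with a common center. As a consequence, the principal axes at $2nd+1$ generic locations distinguish all samples of size $n$. The single-scale proof continues the covariance field to complex space, where the zeros of the smoothed density obstruct a second solution. Examples show that uniqueness fails for global covariances, for centered local covariances, and for compactly supported kernels.

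KEY WORDS: Covariance tensor field; Identifiability; Local principal component analysis; Monodromy; Plurisubharmonic function; Scale space.

## 1. INTRODUCTION

Many descriptions of nonlinear variation begin by performing principal component analysis (PCA) around each point of the sample space. Often it is mainly the eigenvectors that are then used. They serve at least three purposes:

1. Tracing curves through the data, as with local principal curves (Einbeck, Tutz, and Evers 2005) and the principal flows of Panaretos, Pham, and Yao (2014).
2. Building higher-dimensional summaries, such as principal submanifolds (Yao, Eltzner, and Pham 2016) and principal subbundles (Akhøj et al. 2023).
3. Supplying the frames for further analysis, as in vector diffusion maps (Singer and Wu 2012).

All three raise the question of which features of a distribution the directions can see. For ordinary PCA the answer is that they depend on the first two moments alone. Panaretos, Pham, and Yao (2014) showed by example that local directions see more, and that what they display changes with the scale $h$. They left open how the direction fields at different scales should be understood and compared.

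Two bodies of work bear on this question. The first retains the entire covariance tensor. Balov (2008) studied recovery of a distribution from its covariance field, and Díaz Martínez, Mémoli, and Mio (2020) developed the theory of multiscale covariance tensors. With Gaussian weights the tensor is a simple function of the derivatives of a smoothed density, a relation familiar from ridge estimation (Ozertem and Erdogmus 2011; Genovese et al. 2014). Recovery from the unnormalized tensor is therefore a linear deconvolution problem. The second body of work assumes that the data lie on a smooth submanifold and recovers tangent spaces and curvature as $h\to0$ (e.g., Álvarez-Vizoso, Kirby, and Peterson 2018).

For directions alone, at a fixed scale and without a model, the problem is nonlinear, and we know of no earlier uniqueness theorem. Its nearest relatives are in signal processing: reconstruction from Fourier phase (Hayes 1982), and from zero crossings across scales (Yuille and Poggio 1985; Allen and Kon 2018).

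This article shows that, for compactly supported distributions on $\mathbb R^d$, $d\ge2$, and Gaussian weights, the directions lose nothing in the absence of spherical symmetry. If the support is not a union of concentric spheres, the first principal directions at one scale determine the distribution (Section 2.3). They consequently determine the principal flows of every order at every other scale. No smoothness or genericity is assumed, so the result covers finite samples, distributions on curves and surfaces, and fractal distributions. Section 3 gives the steps of the proof. Section 4 identifies the exact ambiguity when an unbounded set of scales is available. Consequences and counterexamples follow in Sections 5 and 6. Proofs are collected in the Appendix.

## 2. PRINCIPAL DIRECTION FIELDS

### 2.1 Preliminaries

Throughout, $d\ge2$, and $\mu,\nu$ are compactly supported probability measures on $\mathbb R^d$. A single point counts as a sphere of radius zero.

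On $\mathbb C^d$ we write $x\cdot y=\sum_i x_iy_i$, without conjugation, and $x\wedge y=xy^\top-yx^\top$. The usual norm is $|\cdot|$, and volume means Lebesgue measure. The gradient of a holomorphic function is denoted by $\nabla$, and the Wirtinger gradient of a real function by $\partial$. Thus $\nabla\log F=2\partial\log|F|$.

Let $\mathcal N=\{y\in\mathbb C^d:y\cdot y=0\}$. Square roots have nonnegative real part. For real orthonormal vectors $\omega,\omega'$, let $g_\theta$ be the rotation through $\theta$ in their plane, extended holomorphically to $\theta\in\mathbb C$. It preserves volume and $y\cdot y$. Every $y$ with $y\cdot y\notin(-\infty,0]$ has the form

$$y=g_\theta(r\omega)=r(\omega\cos\theta+\omega'\sin\theta),\qquad r=\sqrt{y\cdot y},\tag{1}$$

for some $\omega,\omega',\theta$. Indeed, the real and imaginary parts of $y/r$ are orthogonal, and their squared lengths differ by one.

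We use two published facts. Let $F\not\equiv0$ be the Laplace transform of a compactly supported generalized function on $\mathbb R^d$. Let $S_F$ be the support function of the convex hull of its support, and put

$$H_R^F(y)=R^{-1}\log|F(Ry)|.$$

**(F1)** Every sequence $R\to\infty$ has a subsequence along which $H_R^F$ converges to a plurisubharmonic function $H^F$ in $L^1_{\rm loc}$, together with its first derivatives. Along this subsequence,
$$\limsup\sup_Q(H_R^F-f)\le\sup_Q(H^F-f)$$
for every compact $Q$ and continuous $f$ (Hörmander 1994, secs. 3.2 and 4.1).

**(F2)** Every such limit satisfies $H^F(y)\le S_F(\operatorname{Re}y)$, with equality when $y$ is a complex multiple of a real vector (Hörmander and Sigurdsson 1998).

### 2.2 Local Covariance

The following is the local covariance of Panaretos, Pham, and Yao (2014), on a flat space and with a Gaussian kernel. As in their definition, moments are taken about the point $x$ itself.

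*Definition 2.1 (Local Covariance).* For $0<h<\infty$,

$$\Sigma_h^\mu(x)=\frac{\int(w-x)(w-x)^\top e^{-|w-x|^2/2h^2}\,d\mu(w)}{\int e^{-|w-x|^2/2h^2}\,d\mu(w)}.$$

Its eigenvalues are $\lambda_1(x)\ge\cdots\ge\lambda_d(x)$. Where $\lambda_1>\lambda_2$, the *first principal direction* is the line spanned by the leading unit eigenvector $e_1^\mu(x)$.

Let $K$ be the convex hull of the support of $\mu$. The matrix $\Sigma_h^\mu(x)$ equals $(m-x)(m-x)^\top$, for some $m\in K$, plus the covariance matrix of a distribution on $K$. Hence $\lambda_1>\lambda_2$ whenever $\operatorname{dist}(x,K)>\operatorname{diam}(K)/2$. The open set $\{\lambda_1>\lambda_2\}$ therefore has exactly one unbounded component, which we denote by $\Omega_h(\mu)$. If the two eigenvalues coincide only on a set of codimension at least two, then $\Omega_h(\mu)$ is the whole complement of that set.

### 2.3 Uniqueness at a Single Scale

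A principal flow started at $x$ has initial velocity $\pm e_1^\mu(x)$ by definition. The flows started in an open set thus reveal the first principal directions there. We use no other information about them.

*Definition 2.2 (Matching).* We say that $\nu$ *matches* $\mu$ at scale $h$ if at least one of the following holds.

(A) On some nonempty open subset of $\Omega_h(\mu)$, the vector $e_1^\mu(x)$ is an eigenvector of $\Sigma_h^\nu(x)$.

(B) On some nonempty open subset of $\mathbb R^d$, the matrices $\Sigma_h^\mu(x)$ and $\Sigma_h^\nu(x)$ have common principal axes, that is, they commute.

Equality of the two fields of first principal directions implies (A). When $d=2$, their equality on any nonempty open set implies (B).

**Theorem 2.1.** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, $d\ge2$. Suppose that the support of $\mu$ is not a union of concentric spheres. If $\nu$ matches $\mu$ at one scale $h\in(0,\infty)$, then $\nu=\mu$.*

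Section 6 shows that the hypothesis on the support cannot simply be dropped. Nor, in general, can the restriction to $\Omega_h(\mu)$ in (A).

## 3. IDENTIFICATION VIA COMPLEX CONTINUATION

In this section we rescale so that $h=1$, and suppose that $\nu\ne\mu$ matches $\mu$. We shall deduce that the support of $\mu$ is spherically symmetric.

Define the entire functions

$$L(x)=\int e^{x\cdot w-|w|^2/2}\,d\mu(w),\qquad u(x)=e^{-x\cdot x/2}L(x),$$

and define $\tilde L$ and $v$ in the same way from $\nu$. Differentiation gives

$$\Sigma:=\Sigma_1^\mu=I+\frac{\nabla^2u}{u}=pp^\top+\nabla^2\log L,\qquad p=\nabla\log u=-x+\nabla\log L.\tag{2}$$

This extends $\Sigma$ to the complex points where $L\neq0$. Put

$$\rho=\frac vu=\frac{\tilde L}{L},\qquad q=\nabla\rho=\frac{W}{L^2},\qquad W=L\nabla\tilde L-\tilde L\nabla L.$$

Since $\mu$ and $\nu$ are distinct probability measures, $W\not\equiv0$.

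The idea is as follows. Far from the origin, $pp^\top$ dominates (2), and matching forces $\rho$ to be nearly a function of $\log u$. On a loop around complex zeros of $u$, the logarithm changes while $\rho$ returns to its initial value. We shall see that this is impossible if the loop lies in a complex rotation orbit and encloses many zeros. The scarcity of such zeros then forces spherical symmetry.

The zeros may cluster arbitrarily, so we first need many loops on which logarithmic derivatives are controlled. The next statement is a version of Cartan's method of exceptional balls.

**Proposition 3.1 (Exceptional Balls).** *Let $F$ be entire and $t\ge t_0>0$. Suppose that, for some real $c$, the mean of $\big|\log|F|-c\big|$ over $B(x_0,4t)\subset\mathbb C^d$ is at most $At$. For every $N\ge1$ there is a set $E\subset B(x_0,t)$ such that:*

1. *$B(x_0,t)\setminus E$ is covered by balls whose radii satisfy $\sum_i s_i^{2d-1}\le Ct^{2d-1}/N$.*
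2. *For $x\in E$, we have $F\ne0$ and $|\nabla\log F|\le C_N\log(2+t)$ on $B(x,\delta_N)$.*
3. *$\int_E|\nabla\log F|^4\le C_Nt^{2d}$.*

*The positive constants depend only on $d,A,t_0$ and, where indicated, $N$.*

Next we must carry the matching condition into complex space. Let $\mathcal D$ be the open set where $L\ne0$ and $\Sigma$ has an algebraically simple eigenvalue of strictly largest modulus. The corresponding *dominant* eigenline is holomorphic on $\mathcal D$. Let $\mathcal D^*$ be the union of those components of $\mathcal D$ on which this line is everywhere an eigenline of $\nabla^2v$. By the identity theorem, either form of matching gives $\Omega_1(\mu)\subset\mathcal D^*$.

**Proposition 3.2 (Continuation).** *For every compact $Q\subset\mathbb C^d\setminus\mathcal N$, the volume of $\{y\in Q:Ry\notin\mathcal D^*\}$ tends to zero as $R\to\infty$.*

Fix such a $Q$ and fix $N$. Apply Proposition 3.1 to $L$ and to each component $W_j\not\equiv0$, on a ball about the origin that contains $RQ$ and has radius proportional to $R$. By (F1), the constant $A$ can be chosen independently of $R$. Call a point of $RQ$ *regular* if it belongs to $\mathcal D^*$ and to all the resulting sets $E$.

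We write $O^*(f)$ for a quantity bounded by $|f|$ times a constant times a fixed power of $\log R$. The constant may depend on $\mu,\nu,Q,N$. Sums over $j$ omit components $W_j$ that vanish identically.

**Proposition 3.3 (Alignment).** *Let $F(x)=x\cdot W(x)$ and*

$$\sigma=\frac{q\cdot p}{p\cdot p},\qquad\beta=\frac{p\cdot\nabla\log\sigma}{p\cdot p}.$$

*For large $R$, both $\sigma$ and $F$ are holomorphic and nonzero near every regular point $x$. At such points,*

$$\nabla\rho=\sigma\{p+O^*(R^{-1})\},\qquad\nabla\log\sigma=\beta p+O^*(R^{-2}),\tag{3}$$

$$-\beta x=\nabla\log F-2\nabla\log L+O^*(R^{-1}),\tag{4}$$

$$|R\beta|\le C\Big(1+|\nabla\log L|+\sum_j|\nabla\log W_j|\Big).\tag{5}$$

Integrating (3) around loops gives the central step.

**Proposition 3.4 (Harmonicity Along Rotations).** *Let $H$ be any subsequential limit of $H_R^L$. For every planar rotation group $g_\theta$ and every $y\in\mathbb C^d$, the function $\theta\mapsto H(g_\theta y)$ is harmonic on $\mathbb C$ or identically $-\infty$.*

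**Proposition 3.5 (Spherical Growth).** *The convex hull $K$ is a ball, of radius $a\ge0$, say. With the origin placed at its center, for every $\epsilon>0$,*

$$|L(x)|\le C_\epsilon\exp\big(a\operatorname{Re}\sqrt{x\cdot x}+\epsilon|x|\big),\qquad x\in\mathbb C^d.\tag{6}$$

Theorem 2.1 follows because, under (6), a gap in the support propagates along spheres.

## 4. UNIQUENESS ACROSS SCALES

Theorem 2.1 leaves aside distributions whose support is spherically symmetric but whose mass is not. Using more scales settles these cases as well.

**Theorem 4.1.** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, $d\ge2$. Then $\nu$ matches $\mu$ at an unbounded set of scales if and only if either $\nu=\mu$, or both measures are spherically symmetric about the same point.*

The proof is independent of Section 3. It expands the smoothed densities in moments as $h\to\infty$, a device used for zero crossings by Allen and Kon (2018).

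## 5. CONSEQUENCES FOR SAMPLES

Finitely many locations suffice for a finite sample. The dimension count behind the next result is that of Sontag (2002).

**Corollary 5.1.** *Fix $n$, $h\in(0,\infty)$ and a nonempty open set $U\subset\mathbb R^d$, $d\ge2$. Almost every choice of $2nd+1$ locations in $U$ has the following property. Any two samples of size $n$ whose empirical local covariances have common principal axes at all these locations are equal up to relabeling.*

Approximate agreement of directions also forces approximate agreement of distributions.

**Corollary 5.2.** *Let $\mu$ be as in Theorem 2.1, and let $U\subset\Omega_h(\mu)$ be nonempty and open. Let $\nu_k$ be probability measures supported in a common compact set. If leading unit eigenvectors of $\Sigma_h^{\nu_k}$ converge to $e_1^\mu$, up to sign, almost everywhere on $U$, then $\nu_k\to\mu$ weakly.*

Finally, the first identity in (2) shows that adding independent $N(0,\tau^2I)$ noise has the same effect on the directions as replacing $h$ by $(h^2+\tau^2)^{1/2}$. Theorem 2.1 therefore also identifies a signal distribution satisfying its hypotheses under such noise, when $\tau$ is known.

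## 6. EXAMPLES

### 6.1 Symmetric Distributions

Take $h=1$ and $t=|x|^2/2$. For the uniform distribution on the sphere of radius $a$ about the origin, $u$ is proportional to $\phi(t)=e^{-t}\Psi(t)$, where

$$\Psi(t)=\sum_{k\ge0}\frac{a^{2k}t^k}{k!\,d(d+2)\cdots(d+2k-2)}.$$

Termwise comparison gives $\Psi'\le(a^2/d)\Psi$, so $\phi''>0$ when $a^2<d/2$. The Hessian of $\phi(|x|^2/2)$ is $\phi''xx^\top+\phi'I$, so the first principal direction is radial. Taking mixtures, all spherically symmetric distributions supported in the open ball of radius $\sqrt{d/2}$ have the same first principal directions.

Now take the uniform distribution on a circle in $\mathbb R^3$. By reflection symmetry, the azimuthal direction is an eigenvector at every point off the axis. For small $h$ it is the leading eigenvector near the circle, and this persists if the radius is changed slightly. Thus, in $\mathbb R^3$, first principal directions on an arbitrary open set need not identify the distribution. Theorem 2.1 shows that the full set of axes there does.

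### 6.2 Other Covariance Fields

For $h=\infty$, the covariance field depends only on the mean and covariance of $\mu$.

For a compactly supported kernel, take two clusters so far apart that no window meets both. Changing their relative weights changes no local covariance.

For Gaussian weights with $h=1$, the covariance about the *local mean* is $\nabla^2\log L$. Put $\mu'=e^{-|w|^2/2}\mu$, and let $\nu$ be proportional to $e^{|w|^2/2}(\mu'*\mu')$. Then $\tilde L$ is proportional to $L^2$, so the centered covariances of $\mu$ and $\nu$ have the same eigenvectors everywhere. Taking moments about $x$, as is done for principal flows, is therefore essential.

## 7. DISCUSSION

Under the hypotheses of Theorem 2.1, every finite scale carries the same information, namely the entire distribution. A preference among scales must then rest on stability, sampling error or ease of interpretation. Our results give no rate of recovery. The directions are computed from a Gaussian convolution, so inversion should be expected to be severely ill-conditioned.

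One gap remains at a single scale. We prove that an unidentifiable distribution has spherically symmetric support and satisfies (6), but not that it is itself spherically symmetric. That stronger conclusion is proved only under the hypothesis of Theorem 4.1. We also have no result for general unbounded supports, or for the intrinsic covariance field of a curved manifold.

## APPENDIX

### Proofs of Formal Statements

*Proof of Proposition 3.1.* Let $\kappa$ be the restriction of the positive measure $\Delta\log|F|$ to $B(x_0,3t)$. Testing against a cutoff function shows that its mass is at most $Ct^{2d-1}$. Subtracting its Newtonian potential from $\log|F|-c$ leaves a harmonic function on $B(x_0,3t)$ with mean modulus at most $Ct$. Hence, at points of $B(x_0,2t)$ where $F\ne0$,

$$|\nabla\log F(x)|\le C+C\int|x-z|^{1-2d}\,d\kappa(z)\le C+C\sum_{k\ge0}m_k(x),\tag{A.1}$$

where $m_k(x)=(2^{-k}t)^{1-2d}\kappa(B(x,2^{-k}t))$.

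Let $E$ consist of those $x\in B(x_0,t)$ for which $\kappa(B(x,s))\le Ns^{2d-1}$ for all $s>0$. Vitali's covering lemma gives part 1.

By Fubini's theorem, $\int m_k\le C2^{-k}t^{2d}$. Since $m_k\le N$ on $E$, we obtain $\int_Em_k^4\le CN^32^{-k}t^{2d}$. Minkowski's inequality gives part 3.

For part 2 we use Lelong's lower bound: a ball of radius $s$ centered at a zero of $F$ has $\Delta\log|F|$-mass at least $c_ds^{2d-2}$ (Lelong and Gruman 1986). If a zero lies at distance less than $s\le t/2$ from $x\in E$, then $c_ds^{2d-2}\le N(2s)^{2d-1}$. Thus $B(x,2\delta_N)$ contains no zero, for some $\delta_N\le t_0/4$.

On $B(x,\delta_N)$, the integral in (A.1) is then at most $2^{2d-1}$ times its value at $x$. At most $C_N\log(2+t)$ of the numbers $m_k(x)$ are nonzero, and each is at most $N$. This gives part 2. □

We record an observation for the next proofs. Suppose that $x$ is within a bounded distance of $RQ$, where $Q$ is compact and disjoint from $\mathcal N$. Suppose also that $L\ne0$ and $\nabla\log L=O^*(1)$ on a ball of fixed radius about $x$. Cauchy's estimates give $\nabla^2\log L=O^*(1)$ on the ball of half that radius. There $|p|\asymp R$ and $|p\cdot p|\asymp R^2$.

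By (2), $R^{-2}\Sigma$ differs by $O^*(R^{-2})$ from $R^{-2}pp^\top$. The latter matrix is bounded and has rank one, and its nonzero eigenvalue is bounded away from zero. For large $R$, the smaller ball therefore lies in $\mathcal D$, with dominant eigenvector

$$e=p+O^*(R^{-1}).\tag{A.2}$$

*Proof of Proposition 3.2.* The segment joining two independent uniform points of $B(x_0,t)$ meets a given ball of radius $s$ with probability at most $C(s/t)^{2d-1}$. To see this, note that every fixed convex combination of the endpoints has density at most $Ct^{-2d}$. The expected length of the segment inside the doubled ball is thus at most $Cs^{2d}t^{1-2d}$. If the segment meets the original ball, either this length is at least $s$ or an endpoint lies in the doubled ball.

By part 1 of Proposition 3.1 and Fubini's theorem, some point is therefore joined, by segments contained in $E$, to a proportion at least $1-C/N$ of $B(x_0,t)$. When the proposition is applied to $L$ and the observation above applies, a single component of $\mathcal D$ fills this proportion of the ball.

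First take $x_0=R\omega$, with $\omega$ a real unit vector, and let $D$ bound $|w|$ on the support of $\mu$. Positivity of $\mu$ gives

$$|L(x_0+z)/L(x_0)-1|\le e^{D|z|}-1.$$

For a small fixed $t_0$ and large $R$, the ball $B(x_0,2t_0)$ consequently lies in $\mathcal D$. It lies in $\mathcal D^*$ because $x_0\in\Omega_1(\mu)$.

The same inequality gives $\log|L(x_0+z)|-\log L(x_0)\le D|z|$. The left side has nonnegative mean over balls centered at $z=0$, by subharmonicity. Thus Proposition 3.1 applies at $x_0$ for every $t\ge t_0$, with $A=8D$.

For $t\le R/10$, the ball $B(x_0,t)$ lies in $R\bar B(\omega,1/10)$, and $\bar B(\omega,1/10)$ is disjoint from $\mathcal N$. Choose $N$ so that $C/N<2^{-2d-1}$. The large components of $\mathcal D$ in concentric balls of radii $t$ and $2t$ then intersect, and so coincide. Repeated doubling shows that the large component in $B(R\omega,R/10)$ belongs to $\mathcal D^*$.

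Now let $B$ be any fixed ball whose closure avoids $\mathcal N$. By (F1), Proposition 3.1 applies to $L$ on $RB$, with $A$ independent of $R$. As $N$ is arbitrary, one component of $\mathcal D$ fills a proportion $1-o(1)$ of $RB$. For two overlapping balls these components eventually coincide. The set $\mathbb C^d\setminus\mathcal N$ is connected, so a finite chain of such balls joins $B$ to $B(\omega,1/10)$. Covering $Q$ by finitely many balls finishes the proof. □

*Proof of Proposition 3.3.* We work on a ball of fixed radius about a regular point, and halve its radius whenever we use Cauchy's estimates. The ball lies in $\mathcal D$, and hence in $\mathcal D^*$. Since $q_j=W_j/L^2$, Proposition 3.1 gives $q\ne0$ and

$$|\nabla^2\rho|\le C|q|\Big(|\nabla\log L|+\sum_j|\nabla\log W_j|\Big)=O^*(|q|).\tag{A.3}$$

Differentiating $v=\rho u$ gives

$$\nabla^2v=\rho\nabla^2u+u(pq^\top+qp^\top+\nabla^2\rho).$$

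The vector $e$ in (A.2) is an eigenvector of both $\nabla^2u$ and $\nabla^2v$. Therefore

$$(p\cdot e)\,q\wedge e=-(q\cdot e)\,p\wedge e-(\nabla^2\rho\;e)\wedge e.\tag{A.4}$$

Here $|p\cdot e|\asymp R^2$ and $p\wedge e=O^*(1)$. We shall also use the fact that, for every vector $z$,

$$\Big|z-\frac{z\cdot p}{p\cdot p}\,p\Big|=\frac{|(z\wedge p)p|}{|p\cdot p|}\le\frac CR|z\wedge p|.\tag{A.5}$$

Equations (A.2)–(A.4) give $q\wedge p=O^*(|q|)$. By (A.5), $q-\sigma p=O^*(|q|/R)$. Thus $|q|\asymp R|\sigma|$, so $\sigma\ne0$, and

$$q=\sigma(p+\zeta)$$

with $\zeta$ holomorphic and $\zeta=O^*(1)$. Cauchy's estimates give $\nabla\zeta=O^*(1)$. Differentiating,

$$\nabla^2\rho=(p+\zeta)\nabla\sigma^\top+\sigma(\nabla p+\nabla\zeta).\tag{A.6}$$

Comparison with (A.3) bounds $|\nabla\log\sigma|$ by the right side of (5). This proves (5), and gives $\nabla\log\sigma=O^*(1)$ and $\beta=O^*(R^{-1})$.

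We now improve the bound on $\zeta$. Since $(p+\zeta)\wedge e=O^*(R)$, equation (A.6) shows that $(\nabla^2\rho\;e)\wedge e=O^*(R^2\sigma)$. The other term on the right of (A.4) obeys the same bound. Hence $q\wedge e=O^*(\sigma)$, and then $q\wedge p=O^*(\sigma)$. By (A.5) and Cauchy's estimates,

$$\zeta=O^*(R^{-1}),\qquad\nabla\zeta=O^*(R^{-1}).$$

This proves the first part of (3). The matrices $\nabla^2\rho$ and $\nabla p$ are symmetric, so the antisymmetric part of (A.6) gives $\nabla\log\sigma\wedge p=O^*(R^{-1})$. The second part of (3) follows from (A.5).

Finally, $F=L^2\sigma\;x\cdot(p+\zeta)$. The last factor equals $-x\cdot x+O^*(R)$ and has gradient $O^*(R)$. Thus $F\neq0$, and

$$\nabla\log F-2\nabla\log L=\nabla\log\sigma+O^*(R^{-1})=-\beta x+O^*(R^{-1}),$$

which is (4). □

*Proof of Proposition 3.4.* By Propositions 3.1 and 3.2, the points $y\in Q$ for which $Ry$ is not regular have volume at most $C/N+o(1)$. In particular, regular points exist, so $F=x\cdot W\not\equiv0$. This $F$ is the Laplace transform of a compactly supported generalized function. Pass to a further subsequence along which $H_R^F\to H^F$, and set $G=H^F-2H$.

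*Step 1: the limit of $R\beta$.* Take the wedge product of (4) with $y=x/R$. Letting first $R$ and then $N$ tend to infinity, (F1) gives $y\wedge\partial G=0$ almost everywhere. Since $G$ is real and belongs to $W^{1,1}_{\rm loc}$, it follows that $G\circ g_\theta=G$ almost everywhere, for every planar rotation and every complex $\theta$. Thus

$$H^F\circ g_\theta+2H=H^F+2H\circ g_\theta.$$

This identity holds everywhere, because both sides are plurisubharmonic.

Evaluate it at $r\omega$, and use (1) and (F2). We obtain $G(y)=c\operatorname{Re}r$, where $c=S_F(\omega)-2S_L(\omega)$. Taking $\theta$ real shows that the real number $c$ does not depend on $\omega$. Consequently $2\partial G=cy/\sqrt{y\cdot y}$ almost everywhere. By (4),

$$R\beta(Ry)-b(y)\longrightarrow0,\qquad b(y)=-\frac{c}{\sqrt{y\cdot y}},\tag{A.7}$$

in measure on the regular points.

*Step 2: choice of loops.* Fix a planar rotation group, a radius $\tau>0$, and a compact set $Q_0\subset\{y:y\cdot y\notin\mathbb R\}$. For $y\in Q_0$ define

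$$y(t)=g_{\tau e^{it}}y,\qquad x(t)=Ry(t),\qquad0\le t\le2\pi.$$

Let $Q$ be the compact union of the loops $y(\cdot)$. It avoids $\mathcal N$, and $b$ is constant on each loop.

The set of $y\in Q_0$ whose loop $y(\cdot)$ meets a given ball of radius $s$ has volume at most $Cs^{2d-1}$. Indeed, it lies within distance $Cs$ of a curve of bounded length. A loop $x(\cdot)$ that avoids the exceptional balls lies in $\mathcal D$, and lies in $\mathcal D^*$ if its starting point does. Hence the set $Y_R$ of those $y\in Q_0$ whose entire loop $x(\cdot)$ is regular satisfies

$$\operatorname{vol}(Q_0\setminus Y_R)\le C/N+o(1).\tag{A.8}$$

For almost every $y$, define

$$\xi(t)=\int_0^t\nabla\log L(x(s))\cdot\dot y(s)\,ds.$$

By (F1), the total variation $\int_0^{2\pi}|\dot\xi|\,dt$ is bounded in $L^1(Q_0)$. The number $R\xi(2\pi)$ is the change of $\log L$ around a closed loop, so it is purely imaginary. By (F1) again,

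$$\xi(2\pi)\longrightarrow im(y):=\int_0^{2\pi}2\partial H(y(t))\cdot\dot y(t)\,dt\quad\text{in }L^1(Q_0),\tag{A.9}$$

with $m$ real.

Fubini's theorem also gives

$$\int_{Y_R}\int_0^{2\pi}|R\beta-b|\,|\dot\xi|\,dt\,dy\le C\int_{\{y\in Q:\,Ry\text{ regular}\}}|R\beta(Ry)-b(y)|\,|\nabla\log L(Ry)|\,dy\longrightarrow0.\tag{A.10}$$

Indeed, the last integrand tends to zero in measure by (A.7). For fixed $N$ it is bounded in $L^2$, by (5) and part 3 of Proposition 3.1.

*Step 3: integration around a loop.* Since $x(t)\cdot\dot x(t)=0$, we have $p\cdot\dot x=R\dot\xi$. On a regular loop, (3) therefore becomes

$$\frac d{dt}\log\sigma=R\beta\,\dot\xi+O^*(R^{-1}),\qquad\frac1R\frac{d\rho}{dt}=\sigma\{\dot\xi+O^*(R^{-1})\}.$$

Write $o(1)$ for quantities tending to zero in measure on $Y_R$. The first equation and (A.10) give

$$\sigma(x(t))/\sigma(x(0))=\exp\{b\xi(t)+o(1)\},$$

uniformly in $t$. Now $\rho$ is single valued, and the total variation of $\xi$ is bounded in measure. The second equation thus gives

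$$0=\frac{\rho(x(2\pi))-\rho(x(0))}{R\sigma(x(0))}=\int_0^{2\pi}e^{b\xi}\dot\xi\,dt+o(1)=\int_0^{\xi(2\pi)}e^{bz}\,dz+o(1).$$

Use (A.8) and (A.9), and then let $N\to\infty$. For almost every $y\in Q_0$,

$$\int_0^{im(y)}e^{b(y)z}\,dz=0.$$

If $c=0$, this says that $m(y)=0$. If $c\ne0$, it says that $b(y)m(y)\in2\pi\mathbb Z$. But $b(y)$ is not real, since $y\cdot y\notin\mathbb R$, so again $m(y)=0$. As $Q_0$ is arbitrary, $m=0$ almost everywhere on $\mathbb C^d$.

*Step 4: harmonicity.* For a smooth, compactly supported $\chi\ge0$, the function

$$\phi_\chi(\theta)=\int H(g_\theta y)\chi(y)\,dy$$

is smooth and subharmonic. By Stokes' theorem,

$$i\int_{|\theta|<\tau}\Delta\phi_\chi=\oint_{|\theta|=\tau}2\partial_\theta\phi_\chi\,d\theta=i\int m\chi=0.$$

Since $\tau$ is arbitrary, $\phi_\chi$ is harmonic. Let $\chi$ run through radial mollifiers shrinking to a given point $y$. Then $\phi_\chi(\theta)$ decreases to $H(g_\theta y)$, and Harnack's theorem completes the proof. □

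*Proof of Proposition 3.5.* Let $H$ be a limit of $H_R^L$. By Proposition 3.4 and (F2), the function

$$\phi(\theta)=H(\omega\cos\theta+\omega'\sin\theta)$$

is harmonic, $2\pi$-periodic, and at most $Ce^{|\operatorname{Im}\theta|}$.

Write $\theta=s+i\tau$. The mean of $\phi$ over $s$ is affine in $\tau$, so the mean of $|\phi|$ is $O(e^{|\tau|})$. For $k\ne0$, its $k$th Fourier coefficient is a linear combination of $e^{k\tau}$ and $e^{-k\tau}$. This coefficient must therefore vanish when $|k|\ge2$.

By (F2), the support function $S_L$ of $K$ is thus a constant plus a linear function on every great circle. Its even part is constant on the unit sphere. Its odd part is linear on every two-dimensional subspace, and hence linear. So $K$ is a ball.

Matching is invariant under a common translation of $\mu$ and $\nu$. We may therefore place the origin at the center of $K$ and apply all the preceding results anew, now with $S_L(\cdot)=a|\cdot|$.

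Let $H$ be any limit, and let $\operatorname{Re}r>0$. By (F2), the harmonic function $\theta\mapsto H(g_\theta(r\omega))$ equals $a\operatorname{Re}r$ on the real axis. It is bounded above by

$$a\big\{(\operatorname{Re}r)^2\cosh^2\tau+(\operatorname{Im}r)^2\sinh^2\tau\big\}^{1/2}=a\operatorname{Re}r+O(\tau^2).$$

Its normal derivative on the real axis therefore vanishes, so it is constant. By (1), $H(y)=a\operatorname{Re}\sqrt{y\cdot y}$ almost everywhere. Both sides are plurisubharmonic, so equality holds everywhere.

All subsequential limits thus equal the same continuous function. The last assertion of (F1), applied on the unit sphere of $\mathbb C^d$, gives (6). □

*Proof of Theorem 2.1.* Suppose that $\nu\ne\mu$ matches $\mu$. Take $h=1$, and choose the origin as in Proposition 3.5. Let $\mu'=e^{-|w|^2/2}\mu$, and let $w_0\in\mathbb R^d$ lie outside its support. For $T>0$ and a planar rotation group, define the entire function

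$$f_T(\theta)=(2\pi T)^{-d/2}\int_{\mathbb R^d}L(ig_\theta z)\,e^{-iz\cdot w_0-|z|^2/2T}\,dz.$$

For real $\theta$, the Gaussian Fourier integral gives

$$f_T(\theta)=\int e^{-T|w-g_\theta w_0|^2/2}\,d\mu'(w).\tag{A.11}$$

Since $(ig_\theta z)\cdot(ig_\theta z)=-|z|^2$, the first term in the exponent of (6) vanishes at $ig_\theta z$. Hence, for every $\epsilon>0$, we have $|f_T|\le C_\epsilon e^{\epsilon T}$ on the disc $|\theta|\le10$. By (A.11), we also have $|f_T|\le e^{-\delta T}$ on a real interval about zero, for some $\delta>0$.

Apply the two-constants theorem (Ransford 1995, sec. 4.3) to the disc slit along this interval. For every real $\theta\in[-\pi,\pi]$, it gives

$$\limsup_{T\to\infty}T^{-1}\log f_T(\theta)<0.$$

If $g_\theta w_0$ belonged to the support, (A.11) would give $f_T(\theta)\ge c_se^{-Ts^2/2}$, with $c_s>0$, for every $s>0$. This is a contradiction.

The complement of the support is therefore invariant under all rotations about the origin. So the support is a union of concentric spheres, contrary to hypothesis. □

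*Proof of Theorem 4.1.* Distributions that are spherically symmetric about the same point have commuting local covariances. This proves sufficiency.

For necessity, place the origin at the mean of $\mu$. Put $\epsilon=1/h$, $y=x/h$, $r=|y|$, $\hat y=y/r$, $t=r^2/2$ and $\varphi=e^{-t}$. The principal axes of $\mu$ are those of the Hessian of

$$u(y,\epsilon)=\int\varphi(y-\epsilon w)\,d\mu(w)=\sum_{k\ge0}\epsilon^ku_k(y).$$

Here $u_k=P_k(-\nabla)\varphi$, with $P_k(z)=\int(w\cdot z)^k\,d\mu(w)/k!$. Define $v$ and $v_k$ from $\nu$ in the same way.

For each $|y|\ge1$, the leading eigenvector $e(y,\epsilon)$, normalized by $e\cdot\hat y=1$, is analytic near $\epsilon=0$. For large $h$, the point $hy$ lies in $\Omega_h(\mu)$. Matching and analytic continuation show that $e$ is an eigenvector of $\nabla^2v$ along a sequence $\epsilon\to0$, and hence for all small $\epsilon$.

Let $\mathcal Tf$ be the component of $(\nabla^2f)\hat y$ orthogonal to $\hat y$. In polar coordinates, $\mathcal Tf=\partial_r(r^{-1}\nabla_Sf)$, where $\nabla_S$ is the gradient on the unit sphere. A polynomial multiple of $\varphi$ with $\mathcal Tf=0$ for $r\ge1$ is therefore radial. If $\mu$ is spherically symmetric, then $e=\hat y$, every $v_k$ is radial, and $\nu$ is spherically symmetric too.

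Otherwise, let $j$ be the first index for which $u_j$ is not radial. Centering gives $j\ge2$. Expanding the eigenvector equation,

$$e=\hat y+\epsilon^j\eta+O(\epsilon^{j+1}),\qquad2t\varphi\,\eta=\mathcal Tu_j.$$

Suppose that $\nu\ne\mu$, and write $v-u=\sum_{k\ge m}\epsilon^kf_k$ with $f_m\ne0$ and $m\ge1$. The vector $e$ is an eigenvector of $\nabla^2(v-u)$. At order $m$ this gives $\mathcal Tf_m=0$, so $f_m$ is radial and $m=2s$ with $s\ge1$. At order $m+j$ it gives

$$\mathcal Tf_{m+j}=2tf_m''\,\eta=(f_m''/\varphi)\,\mathcal Tu_j,\tag{A.12}$$

where primes denote derivatives in $t$.

A homogeneous polynomial of degree $k$ is a sum of terms $|z|^{2n}Y_l(z)$, with $2n+l=k$ and $Y_l$ harmonic and homogeneous of degree $l$. The corresponding differential operator sends $\varphi$ to $2^nY_l\,\Pi_{n,l}(t)\varphi$. Here $\Pi_{n,l}$ is the monic Laguerre polynomial of degree $n$ and parameter $l+d/2-1$, whose roots sum to $n(n+l+d/2-1)$. Direct differentiation gives

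$$\mathcal T(Y_l\Pi_{n,l}\varphi)=-2r^{l-2}\varphi\,\Theta_{n,l}(t)\,\nabla_SY_l(\hat y),\qquad\Theta_{n,l}=t\Pi_{n,l}-t\Pi_{n,l}'-\tfrac{l-1}2\Pi_{n,l}.$$

The polynomial $\Theta_{n,l}$ is monic, and its roots sum to $n(n+l+d/2)+(l-1)/2$. Also, $f_m''/\varphi$ is a nonzero multiple of the monic polynomial $\Xi=\Pi_{s,0}-2\Pi_{s,0}'+\Pi_{s,0}''$, whose roots sum to $s(s+d/2+1)$.

Choose a nonzero component of $u_j$ with $l\ge1$, and write $j=2n+l$. Projecting (A.12) onto gradients of spherical harmonics of degree $l$ gives $\Theta_{n+s,l}=\Xi\,\Theta_{n,l}$. Equating the sums of the roots,

$$s(2n+s+l+d/2)=s(s+d/2+1).$$

Hence $j=2n+l=1$, a contradiction. □

*Proof of Corollary 5.1.* Pairs of samples with different empirical measures form an open subset of $\mathbb R^{2nd}$. The commutator of their local covariances is jointly analytic in the samples and the location.

For each such pair, the commutator is not identically zero on $U$. If either sample contains two distinct points, this follows from Theorem 2.1. If the samples are concentrated at points $w\ne w'$, choose $x$ so that $x-w$ and $x-w'$ are neither parallel nor orthogonal.

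Consider the analytic set of pairs of samples and $k$ locations at which all $k$ commutators vanish. Its fibers over the pairs have dimension at most $k(d-1)$. It is therefore a countable union of manifolds of dimension at most $2nd+k(d-1)$. For $k=2nd+1$ this is less than $kd$, so its projection to $U^k$ has measure zero. □

*Proof of Corollary 5.2.* Let $\nu$ be a subsequential weak limit of $\nu_k$. Along that subsequence, $\Sigma_h^{\nu_k}\to\Sigma_h^\nu$ pointwise. Thus $e_1^\mu$ is an eigenvector of $\Sigma_h^\nu$ almost everywhere on $U$, and by continuity everywhere on $U$. Theorem 2.1 gives $\nu=\mu$, and weak compactness completes the proof. □
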